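# Non-backtracking spectrum of the emerging giant component: a threshold for the graph Riemann hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Riemann hypothesis asks that the non-leading eigenvalues of the non-backtracking matrix have modulus at most the square root of the leading one. It holds asymptotically for Erdős–Rényi graphs of any fixed mean degree larger than one. We determine when it starts to hold in the evolution of the random graph. At mean degree $1+\varepsilon$ with $\varepsilon\to0$, a giant component is present as soon as $\varepsilon^3n\to\infty$. We show that $\log|\lambda_2|/\log\lambda_1$ tends to $1/2$ if and only if $\varepsilon^3n/\log n\to\infty$. When $\varepsilon^3n$ has order $\log n$, this ratio stays strictly between $1/2$ and $1$. Below that scale it equals $1-n^{-(1+o(1))/(3\varepsilon^3n)}$.

## 1 Introduction

Let $G$ be a finite graph. For oriented edges $e,f$, write $e\to f$ if $f$ starts where $e$ ends and is not the reversed edge $e^{-1}$. Hashimoto's non-backtracking matrix has entries
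$$B_{ef}=\mathbf 1(e\to f).$$
List its eigenvalues with multiplicity as $\lambda_1\ge|\lambda_2|\ge\cdots$. When $\lambda_1>1$, put
$$\Theta=\frac{\log|\lambda_2|}{\log\lambda_1}.$$

We study $\Theta$ for the Erdős–Rényi graph $\mathcal G(n,(1+\varepsilon)/n)$ with $\varepsilon\to0$. Informally, the giant component is born at $\varepsilon\asymp n^{-1/3}$ with the worst possible exponent, $\Theta\approx1$. It reaches $\Theta\approx1/2$ only in a second transition, at $\varepsilon\asymp(\log n/n)^{1/3}$.

### Ramanujan property

The graph Riemann hypothesis of Stark and Terras [9] forbids eigenvalues with $\sqrt{\lambda_1}<|\lambda|<\lambda_1$. For regular graphs it is the Ramanujan property, which random regular graphs satisfy asymptotically by Friedman's theorem [7, 3].

Bordenave, Lelarge and Massoulié [4] proved that $\lambda_1=\alpha+o(1)$ and $|\lambda_2|\le\sqrt\alpha+o(1)$ in $\mathcal G(n,\alpha/n)$ for fixed $\alpha>1$. McKenzie [14] recently obtained the matching lower bound, so that $\Theta\to1/2$. Weighted and inhomogeneous models are treated in [17], and large degrees in [12].

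I know of no earlier result for $\alpha\to1$. The error on $|\lambda_2|$ in [4] is of order $\log\log n/\log n$, far larger than $\lambda_1-1$ near the critical window. The bound of [14] requires a supercritical local limit. Moreover, the geometry of the giant component does not suggest a second transition. Its diameter and its mixing time are each given by one formula throughout the range $\varepsilon^3n\to\infty$, $\varepsilon\to0$; see [6, Theorems 3 and 4].

### Zeta functions at high frequency

The nonzero eigenvalues of $B$ are the inverse poles of the Ihara zeta function. The 2-core of the young giant component consists of about $2\varepsilon^3n$ paths of mean length $1/\varepsilon$ [6]. After rescaling, we are therefore looking at the zeta function of a metric graph, at frequencies up to order $1/\varepsilon$. We show that the Riemann hypothesis holds asymptotically at frequencies subexponential in the number of paths, and fails once exponentially large frequencies are available. The threshold is thus $\log(1/\varepsilon)\asymp\varepsilon^3n$.

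For a fixed Dirichlet polynomial, it is classical that simultaneous approximation creates zeros near the leading vertical line [13]. A related effect for Markov chains appears in [1]. For hyperbolic surfaces, the analogue of $\Theta=1/2$ is a conjecture of Jakobson and Naud [10], whose zero-free half was established for random covers at bounded frequency in [5].

### Organization

Section 2 collects deterministic identities and Section 3 states the results. Section 4 reduces them to five propositions. Section 5 describes the local structure of the random graph, and Sections 6 to 10 prove the five propositions in turn.

## 2 Preliminaries on subdivided graphs

### 2.1 Determinant formulas

Let $K$ be a multigraph with $m$ oriented edges. Replace each edge $e$ by a path of $\ell_e\ge1$ edges, and let $B$ be the non-backtracking matrix of the result. Fix $\kappa>0$ and call $L_e=\kappa\ell_e$ the *length* of $e$.

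A *walk* in $K$ is always non-backtracking. It has $|\gamma|$ edges and total length $L(\gamma)$. A *closed walk* has a distinguished first edge, and its last edge leads to the first without backtracking. Comparing the choices of first edge gives
$$\frac{\operatorname{tr}B^l}{l}=\sum_{\gamma\text{ closed},\ L(\gamma)=\kappa l}\frac1{|\gamma|}.\tag{1}$$

For $s=\sigma+it$, put $w_e=e^{-sL_e}$ and $X(s)_{ef}=w_e\mathbf 1(e\to f)$. Expanding logarithms for large $\sigma$ and using (1), we get
$$F(s):=\det(I-X(s))=\det(I-e^{-\kappa s}B).$$
So the nonzero eigenvalues of $B$ are the numbers $e^{\kappa s}$ with $F(s)=0$ and $-\pi/\kappa<t\le\pi/\kappa$. Write $\lambda_1=e^{\kappa h}$. The spectral radius $\rho(X(\sigma))$ decreases in $\sigma$ and equals $1$ at $h$.

Identify an oriented edge with its initial half-edge. Then $X=WN$, where $W_{ab}=w_e$ if $a,b$ are the two halves of $e$, and $N_{ab}=1$ if $a\neq b$ are at the same vertex; all other entries vanish. We have $N=SS^*-I$, where $S$ is the incidence matrix of half-edges and vertices. Hence $F=\det(I+W)\det(I-S^*(I+W)^{-1}WS)$. This is the weighted Ihara–Bass formula [18, Theorem 2]:
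$$F=\det\mathcal Q\ \prod_e(1-w_e^2),\qquad \mathcal Q=I+\sum_e\mathcal Q_e,\qquad \mathcal Q_e=\frac1{1-w_e^2}\begin{pmatrix}w_e^2&-w_e\\-w_e&w_e^2\end{pmatrix},\tag{2}$$
where $\mathcal Q_e$ is a quadratic form in the values at the two ends of $e$.

On a rooted forest, let $x^-$ be the parent of $x$ and $w_x$ the weight of the edge between them. For real $s>0$,
$$\psi^*\mathcal Q\psi=\sum_{x\text{ root}}\psi(x)^2+\sum_{x\text{ not a root}}\frac{(\psi(x)-w_x\psi(x^-))^2}{1-w_x^2}.\tag{3}$$

### 2.2 Pairs of walks

Let $H$ be the union of two walks. A vertex is *special* if it has degree at least three in $H$ or is one of the four endpoints. All other vertices have degree two. The special vertices cut $H$ into $p$ paths, called *branches*, and each walk is a concatenation of whole branches. At most $2(|E(H)|-|V(H)|)+4$ vertices have degree three or more, so
$$p\le3(|E(H)|-|V(H)|)+8.\tag{4}$$

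The third and later uses of an edge by one walk are called *paid*. If the two walks use an edge $r$ and $r'$ times, then
$$\max(r+r',2)\ge2+(r-2)^++(r'-2)^+.\tag{5}$$

## 3 Main results

Throughout, $G=\mathcal G(n,(1+\varepsilon)/n)$ with $\varepsilon\to0$ and $\varepsilon^3n\to\infty$. Set
$$\Lambda=\frac{\log n}{\varepsilon^3n}.$$

**Theorem 1.** *We have $(\lambda_1-1)/\varepsilon\to1$ in probability. Moreover:*

1. *If $\Lambda\to0$, then $\Theta\to1/2$ in probability.*
2. *If $\Lambda\to\Lambda_0\in(0,\infty)$, there is $\delta=\delta(\Lambda_0)>0$ such that $\Theta\ge1/2+\delta$ with probability tending to one. The sequence $1/(1-\Theta)$ is bounded in probability.*
3. *If $\Lambda\to\infty$, then $\Lambda^{-1}\log(1-\Theta)\to-1/3$ in probability.*

I do not know whether $\Theta$ converges in the second case.

The next result shows that the eigenvalues which violate the Riemann hypothesis cannot be found by inspecting subexponentially many prescribed directions.

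**Theorem 2.** *Let $\delta>0$, and let $U_n$ be a deterministic union of $\exp(o(\varepsilon^3n))$ arcs of length $\varepsilon$ on the unit circle. With probability tending to one, no eigenvalue $\lambda_j$ with $j\ge2$ satisfies both $|\lambda_j|\ge(1+\varepsilon)^{1/2+\delta}$ and $\lambda_j/|\lambda_j|\in U_n$.*

**Notation.** We abbreviate "with probability tending to one" by w.h.p. The positive constants $c,C$ do not depend on $n$ and may change from line to line. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$.

## 4 Proof strategy for Theorems 1 and 2

### 4.1 Reduction to the kernel

W.h.p. every component of $G$ other than the largest has at most one cycle [11, Theorem 5.12]. Such components contribute eigenvalues of modulus at most one. Pendant trees contribute only zero eigenvalues.

For the largest component we use the theorem of Ding, Kim, Lubetzky and Peres [6, Theorem 2]. Let $\mu<1$ solve $\mu e^{-\mu}=(1+\varepsilon)e^{-1-\varepsilon}$, and build a graph as follows.

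- Draw a Gaussian variable of mean $1+\varepsilon-\mu$ and variance $1/(\varepsilon n)$. Draw $n$ independent Poisson variables with this parameter, keep those that are at least three, and condition their sum to be even.
- Let the *kernel* $K$ be the configuration-model multigraph with these degrees $d_v$.
- Replace the edges by paths with independent numbers $\ell_e$ of edges, where $\mathbb P(\ell_e>j)=\mu^j$. Attach an independent Poisson($\mu$) Galton–Watson tree to each vertex.

The theorem says that a graph property which holds w.h.p. in this model holds w.h.p. for the largest component of $G$.

The Poisson parameter is $(2+o(1))\varepsilon$ w.h.p. First and second moments then give, w.h.p.,
$$m=\sum_vd_v\sim4\varepsilon^3n,\qquad \nu:=\frac1m\sum_vd_v(d_v-1)\to2,\qquad \max_vd_v\le\log m,$$
and $K$ is cubic if $\varepsilon^4n\to0$. We condition on degrees with these properties. Passing to subsequences, we may assume that $K$ is cubic or that $m\ge c/\varepsilon$.

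Take $\kappa=-\log\mu\sim\varepsilon$. Then $L_e$ is a standard exponential variable rounded up to a multiple of $\kappa$. Also
$$\bar w(s):=\mathbb Ew_e=\frac{e^\kappa-1}{e^{\kappa(1+s)}-1},\qquad|\bar w(s)|\le\frac C{|1+s|}\quad\text{for }0\le\sigma\le3,\ |t|\le\frac\pi\kappa+1.\tag{6}$$
If $\liminf\Lambda>0$, then $K$ is cubic and
$$\log(1/\kappa)\sim\tfrac13\log n\sim m\Lambda/12.\tag{7}$$

From now on $B$ and $\Theta$ refer to the subdivided kernel.

### 4.2 Five propositions

Let $\delta\in(0,1/4)$ be arbitrary.

**Proposition 3.** *We have $h\to1$ in probability. W.h.p., $h$ is a simple zero of $F$, and it is the only zero with $\sigma\ge1/2+\delta$ and $|t|\le\min(m^2,\pi/\kappa)$.*

**Proposition 4.** *Let $K$ be cubic. Let $U\subset\{m^2\le|t|\le\pi/\kappa\}$ be deterministic and covered by $e^{o(m)}$ unit intervals. W.h.p., $F$ has no zero with $\sigma\ge1/2+\delta$ and $t\in U$.*

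**Proposition 5.** *If $\liminf\Lambda>0$ and $\omega_n\to\infty$, then w.h.p. $1-\Theta\ge e^{-(1/3+\delta)\Lambda-\omega_n}$. If $\Lambda\to\infty$, then w.h.p. $1-\Theta\le e^{-(1/3-\delta)\Lambda}$.*

**Proposition 6.** *If $\liminf\Lambda>0$, then w.h.p. $\Theta\ge1/2+c$, where $c>0$ depends only on $\liminf\Lambda$.*

**Proposition 7.** *W.h.p., $\Theta\ge1/2-\delta$.*

Theorem 2 follows from Propositions 3 and 4; when $m\ge c/\varepsilon$, Proposition 3 already covers all frequencies. If $\Lambda\to0$, the whole circle is an allowed choice of $U_n$, and with Proposition 7 this gives part 1 of Theorem 1. Parts 2 and 3 follow from Propositions 5 and 6, since $\omega_n$ may grow arbitrarily slowly. Proposition 7 also shows that $|\lambda_2|>1$, so the other components of $G$ do not affect $\Theta$.

## 5 Local structure of the kernel

Put $R=\lfloor(\log m)/100\rfloor$. Balls refer to the graph distance in $K$.

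### 5.1 Cycles and marked edges

**Lemma 8.** *The following hold w.h.p.*

*(a) Every ball of radius $10R$ contains at most one cycle. At most $m^{1/4}$ cycles have $R$ edges or fewer.*

*(b) We have $\max L_e\le2\log m$ and $\sum_e(L_e+\log^2(1+1/L_e))\le Cm$. At least a third of the edges have $L_e\ge1$.*

*(c) If $K$ is cubic, its edge expansion is at least $c$. For each $\eta>0$ there is $\beta>0$ such that w.h.p. every subgraph $H$ with at most $\beta m$ edges has $(1-\eta)|E(H)|\le|V(H)|$.*

*Proof.* For $i=O(\log m)$, the expected numbers of self-avoiding paths and of cycles with $i$ edges are at most $m3^i$ and $3^i$. A ball violating (a) contains a self-avoiding path with at most $42R$ edges and two further edges between its vertices. The expected number of these is at most $3^{42R}(\log m)^C/m=o(1)$. This proves (a). Part (b) follows from a union bound and Chebyshev's inequality.

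Expansion is [6, Lemma 3.5]. The expected number of sets of $v$ vertices spanning more than $v/(1-\eta)$ edges is at most
$$\binom{m/3}{v}8^v(Cv/m)^{(1+\eta)v}\le(C(v/m)^\eta)^v.$$
For small $\beta$, the sum over $v\le\beta m$ tends to zero. ∎

In a graph with at most one cycle, there are at most two walks with given endpoints and a given number of edges. Each walk there splits into two self-avoiding paths and some full turns around the cycle.

**Lemma 9.** *For all $\eta,\iota>0$ there is $p_0>0$ with the following property. Fix $T\ge1$. Suppose that each edge is marked or not according to $K$ and the lengths within distance $2T$ of it. Suppose that, given any $K$ satisfying Lemma 8(a), each mark has probability at most $p_0^T$. Then, with probability at least $1-\iota-o(1)$, every walk with $R$ edges has at most $\eta R$ marked steps.*

*Proof.* Consider a self-avoiding path or cycle with $i\le R$ edges. At most $CT$ of its edges lie within distance $4T+2$ of a given one. Indeed, deleting one edge turns the surrounding ball into a tree. The path or cycle becomes at most two paths, and the neighbourhood in question is covered by three tree balls of radius $O(T)$.

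Any $r$ of its edges therefore include $r/(CT)$ edges with independent marks. So it carries at least $r$ marks with probability at most $2^ip_0^{r/C}$.

An offending walk contains a self-avoiding path with at least $\eta R/3$ marks, or a cycle with a marked fraction of at least $\eta/3$. With $y=p_0^{\eta/(3C)}$, the probability of this is at most $Rm(6y)^R+\sum_{i\ge1}(6y)^i+o(1)$. Take $p_0$ small. ∎

Mark the edges shorter than a small constant. We find that, with probability at least $1-\iota-o(1)$, every walk with $R$ edges has length at least $c(\iota)R$. In particular,
$$\text{w.h.p. every walk with $R$ edges has length at least }\sqrt R.\tag{8}$$

### 5.2 A diagonal conjugation

Clusters of short edges make the norms of powers of $X$ large. The next lemma removes their effect.

**Lemma 10.** *Let $K$ be cubic, $\sigma_0>1/2$ and $\iota>0$. There are constants $c_0,C_0>0$ and $\theta_0<1$ such that the following holds with probability at least $1-\iota-o(1)$. There exist edge weights $a_e\in[c_0,1]$ and a positive function $\Gamma$ on oriented edges with*
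$$\sum_{\gamma\text{ from }x,\ |\gamma|=j}\ \prod_{e\in\gamma}a_e^2\le C_0\theta_0^j\quad\text{for all vertices }x\text{ and all }j,\tag{9}$$
$$e^{-\sigma_0L_e}\,\Gamma(f)/\Gamma(e)\le\theta_0a_e\quad\text{whenever }e\to f.\tag{10}$$

*Proof.* Choose $\sigma_1\in(1/2,\sigma_0)$. Choose $b>0$ so that, outside an event of probability $\iota/2+o(1)$, every walk with $R$ edges has $(\sigma_0-\sigma_1)L(\gamma)\ge4bR$. Let $S_T(x)$ be the sum of $e^{-2\sigma_1L(\gamma)}$ over walks from $x$ with $T$ edges.

We claim that, given $K$ as in Lemma 8(a), each moment of $S_T(x)$ is bounded uniformly in $T\le R$. On the cubic tree with exponential lengths, the number of other vertices within length $u$ of the root is a sum of three geometric variables of mean $e^u-1$, as in a Yule process. Its $L^r$ norm is at most $C_re^u$. Since $2\sigma_1>1$, Minkowski's inequality shows that the sum $V$ of $e^{-2\sigma_1L(\gamma)}$ over all walks from the root has all moments.

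This proves the claim if the ball around $x$ is a tree. Otherwise, delete an edge $yz$ of its cycle and split each walk at its last use of that edge. This gives $S_T(x)\le V(x)+2V(y)+2V(z)$, with $V$ computed in the remaining tree, and the claim follows.

Call $x$ *bad* if $S_T(x)>e^{bT}$. Mark every edge lying on a walk with $T$ edges from a bad vertex. A mark has probability at most $2^{T+1}C_re^{-rbT}$. Taking $r$ and then $T$ large, we may apply Lemma 9 with parameters $b$ and $\iota/2$. Set
$$a_e=\max\big(c_0,\ e^{-b-\sigma_1L_e}\,2^{-\mathbf 1(e\text{ marked})}\big).$$
Without the lower cutoff $c_0$, the sum in (9) for $j=T$ is at most $e^{-bT}$, whether $x$ is bad or not. With $c_0$ small, it is at most $e^{-bT/2}$. Submultiplicativity gives (9) with $\theta_0=e^{-b/2}$.

Every walk with $R$ edges satisfies
$$e^{-\sigma_0L(\gamma)}\le e^{-3bR}2^{bR}\prod_{e\in\gamma}a_e\le\prod_{e\in\gamma}(\theta_0a_e).$$
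The outer inequality extends to closed walks, by repeating them $R$ times. Define $\Gamma(e)$ as the supremum of $\prod_{i<j}e^{-\sigma_0L_{e_i}}/(\theta_0a_{e_i})$ over walks $e=e_0,\dots,e_j$ with $j\ge0$. Closed subwalks contribute factors at most one, so $\Gamma$ is finite. It satisfies (10). ∎

We also write $\Gamma$ for the corresponding diagonal matrix.

### 5.3 Small subgraphs

For a subgraph $H$, let $A_H$ be the matrix $a_e\mathbf 1(e\to f)$ on its oriented edges. The next proof uses a fractional orientation, in the spirit of Hayes's bound on adjacency spectral radii [8].

**Lemma 11.** *Assume (9) and Lemma 8(c). There are $\beta,C_1>0$, depending only on $C_0$ and $\theta_0$, such that $\sum_{j\ge0}\|A_H^j\|\le C_1$ whenever $H$ has at most $\beta m$ edges.*

*Proof.* We will choose $T$ large, then $\eta$ small, and take $\beta$ from Lemma 8(c). By the fractional form of Hall's theorem, each edge of $H$ can distribute mass $1-\eta$ between its two half-edges so that each vertex receives at most one. Let $\phi(e)$ be the mass on the initial half-edge of $e$. Then
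$$\phi(e)+\phi(e^{-1})=1-\eta,\qquad\sum_{f:\,e\to f}\phi(f)\le\phi(e)+\eta.$$
For walks $e_0,\dots,e_T$ in $H$ this gives $\phi(e_T)\le\phi(e_0)+T\eta$. Also, for fixed $e_0$, the sum of $\phi(e_T)$ over these walks is at most $1+2^T\eta\le2$.

Split the walks into three classes.

- Those with $\phi(e_T)\ge1/4$. At most eight start from any $e_0$.
- The remaining ones with $\phi(e_0^{-1})\ge1/4$. By reversal, at most eight end at any $e_T$.
- All others. Along these, $\phi$ drops by at least $1/3$.

By Cauchy–Schwarz and (9), each of the first two classes contributes to $A_H^T$ a matrix of norm at most $4(C_0\theta_0^T)^{1/2}$. The third contributes a matrix of norm at most $2^T$. With $\Phi=\operatorname{diag}(e^{9T\phi})$ we obtain
$$\|\Phi^{-1}A_H^T\Phi\|\le8e^{9T^2\eta}(C_0\theta_0^T)^{1/2}+2^Te^{-3T}\le1/2.$$
Thus $\|A_H^{jT}\|\le e^{9T}2^{-j}$. Since $\|A_H\|\le2$, the lemma follows. ∎

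## 6 Proof of Proposition 3: path counts at low frequency

As in [4, 3], we center the matrix and discard paths that cannot occur in a typical graph. Here the restriction concerns only edges used repeatedly, so it does not disturb the cancellation on edges used once.

### 6.1 A restricted expansion

Put $k=\lfloor\log^3m\rfloor$ and $\theta=e^{-1/R}$. Give an independent length to every unordered pair of half-edges, equal or not, and let $K$ use the lengths of its matched pairs. Define
$$\widetilde W=W-\frac{\bar w}m\mathbf 1\mathbf 1^*,\qquad\widetilde X=\widetilde WN,\qquad Y_j=\widetilde X^{j-1}\widetilde W.$$

A *route* with $j$ steps is a sequence of half-edges $(a_1,b_1,\dots,a_j,b_j)$ with $N_{b_ia_{i+1}}=1$, in which each step $(a_i,b_i)$ is declared *real* or *virtual*. A real step has weight $W_{a_ib_i}$ and a virtual step has weight $-\bar w/m$. Then $Y_j(a,b)$ is the sum, over routes with $a_1=a$ and $b_j=b$, of the product of the weights.

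Call a partial matching $D$, with its lengths, *tame* if
$$\sum_{\gamma\text{ walk in }D,\ |\gamma|=i}e^{-L(\gamma)/2}\le k^3\theta^i\qquad(1\le i\le k).$$
W.h.p. every subgraph of $K$ with at most $k$ edges is tame. To see this, cut a walk into blocks of $R$ edges. By Lemma 8(a) and (8), the sum is at most $8k^2(8k^2e^{-\sqrt R/2})^{\lfloor i/R\rfloor}\le k^3\theta^i$.

For a route $\gamma$, let $D(\gamma)$ be the set of pairs used by at least two of its real steps. Call $\gamma$ *admissible* if $D(\gamma)$ is a tame partial matching. Define $\widehat Y_j$ by summing over admissible routes only. W.h.p., $\widehat Y_j=Y_j$ for all $j\le k$ and all $s$.

### 6.2 Second moment

**Lemma 12.** *For large $n$, all $1\le j\le k$ and all $s$ with $\sigma\ge(1+\delta)/2$,*
$$\sum_{a,b,a',b'}\Big|\mathbb E\,\widehat Y_j(a,b)\overline{\widehat Y_j(a',b')}\Big|\le m^{3/2}\theta^{2j}.$$

*Proof.* **Cancellation.** Expand over pairs of routes $(\gamma,\gamma')$. A step is *free* if its two half-edges are distinct and occur in no other step of the pair. Changing the type of a free step does not affect admissibility, so we sum over these types first.

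The probability that $i$ given disjoint pairs are matched is $\prod_{r<i}(m-1-2r)^{-1}=\mathbb EZ^{-i}$, where $Z$ is chi-square with $m+1$ degrees of freedom. Suppose that $f$ steps are free and that the other real steps form a matching with $d_0$ pairs. The sum over types produces a factor of modulus
$$|\bar w|^f\,\big|\mathbb E\,Z^{-d_0-f}(1-Z/m)^f\big|\le2m^{-d_0-f}m^{-f/3}.$$
Here we used Cauchy–Schwarz and $\|Z-m\|_{L^{2f}}\le C\sqrt{km}$.

We may therefore consider only pairs whose free steps are real and whose real steps form a matching. Let such a pair have $d$ distinct real edges and $g$ virtual steps. Let $r_e,r'_e$ count the real uses of $e$ by the two routes, and put $E_2=\{e:r_e+r'_e\ge2\}$. The contribution of the pair is at most
$$2m^{-d-g-f/3}\ \mathbb E\Big[\mathbf 1(\gamma,\gamma'\text{ admissible})\prod_{e\in E_2}|w_e|^{r_e+r'_e}\Big].\tag{11}$$

**The support.** Let $H$ be the multigraph whose edges are the distinct unordered pairs of half-edges used by the two routes. Write $n_E,n_V$ for its numbers of edges and vertices. A route cannot use an edge twice in succession unless it is a loop, so Section 2.2 applies. With $\chi=n_E-n_V+2\ge0$, there are $p\le3\chi+2$ branches.

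The two edges at a non-special vertex use different half-edges. So an edge that is used once and is not at the end of a branch is free. Put $g'=d+g-n_E\ge0$. Every edge outside $E_2$ that is used more than once contributes at least one to $g'$. Hence
$$n_E-|E_2|\le f+2p+g',\qquad g=g'+(n_E-d)\le2g'+2p.$$

Let $\pi(\gamma)=\prod_e|w_e|^{(r_e-2)^+}$. By (5), the product in (11) is at most
$$k^{\,n_E-|E_2|}\,\pi(\gamma)\pi(\gamma')\prod_{e\in E(H)}(|w_e|^2+1/k).$$
For any fixed $A$ and large $n$, we have $(k/m)^{g'}\le k^{-2Ag'}\le k^{2Ap-Ag}$. So (11) is at most
$$m^{-n_E}k^{O(p)}(km^{-1/3})^f\,k^{-Ag}\ \mathbb E\Big[\mathbf 1(\text{admissible})\,\pi(\gamma)\pi(\gamma')\prod_{e\in E(H)}(|w_e|^2+1/k)\Big].\tag{12}$$

**Counting routes.** Fix $H$, its special vertices and its lengths. We claim that, for a large absolute constant $A$,
$$\sum_{\gamma\text{ admissible}}\pi(\gamma)\,k^{-Ag(\gamma)}\le k^{O(p)}\theta^{\,j-2n_E}.\tag{13}$$
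Here $\gamma$ runs over routes in $H$ with $j$ steps and special endpoints, and $g(\gamma)$ counts its virtual steps.

Fix $g=g(\gamma)$. Choose the edges carrying the virtual steps, in at most $(2k)^g$ ways, and declare their ends special. There are now $p'\le p+2g$ branches. The set $D(\gamma)$ is a union of branches, which leaves at most $2^{p'}$ choices.

The route consists of $g$ virtual steps, at most $2p'$ unpaid real traversals of branches, and at most $2p'+g+1$ runs of paid real steps. Each piece of the first two kinds has at most $4k$ choices. Each run is a walk in the tame graph $D(\gamma)$. So its choices have total weight at most $k^4$ when each step is weighted by $|w_e|/\theta$. Altogether this gives $k^{O(p+g)}$, with an absolute constant. At least $j-2n_E-g$ steps are paid, and summing over $g$ proves (13).

**Counting supports.** Given $n_E,n_V,p$, the graph $H$ with its special vertices can be chosen in at most $m^{n_V}\nu^{n_E}k^{O(p)}$ ways. Indeed, each special vertex has at most $m$ choices. The number of edges and the two end half-edges of a branch have $k^{O(1)}$ choices. Each interior vertex, with its ordered pair of half-edges, has $\nu m$ choices.

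Since $\mathbb E|w_e|^2\le1/(2+\delta)$, we have $\nu(\mathbb E|w_e|^2+1/k)\le\theta^4$ for large $n$. By (12) and (13), the pairs with a given $\chi$ contribute at most
$$\theta^{2j}m^{2-\chi}k^{O(\chi+1)}.$$
If $\chi=0$, then $H$ consists of two disjoint paths. All steps are then free, and we gain a factor $(km^{-1/3})^2$. Summing over $\chi$ proves the lemma. ∎

### 6.3 Conclusion

Let $\Omega$ be the rectangle $1/2+\delta\le\sigma\le2$, $|t|\le\min(m^2,\pi/\kappa)$. By subharmonicity, the supremum on $\Omega$ of the squared modulus of a holomorphic function is at most $C$ times its integral over the $\delta/2$-neighbourhood of $\Omega$.

Put $u=N\mathbf 1$, whose entries are at most $\log m$. Lemma 12 and (6) give, for $j\le k$,
$$\mathbb E\sup_\Omega\|\widehat Y_j\|_{\rm HS}^2\le Cm^{7/2}\theta^{2j},\qquad\mathbb E\sup_\Omega\Big|\frac{\bar w}m\,u^*\widehat Y_ju\Big|^2\le\frac{C\log^4m}{\sqrt m}.$$
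Thus w.h.p. $\|\widetilde X^j\|\le m^2\theta^j$ on $\Omega$ for all $j\le k$. Since $\theta^k\le e^{-\log^2m}$, we get $\rho(\widetilde X)<1$ and $\sum_{j>k}\|\widetilde X^j\|\le1/m$.

Now $X=\widetilde X+\frac{\bar w}m\mathbf 1u^*$, with $u^*\mathbf 1=\nu m$ and $u^*\widetilde X^j\mathbf 1=u^*Y_ju$. The determinant formula for a rank-one perturbation gives, w.h.p. and uniformly for $s\in\Omega$ and $|z|\le1$,
$$\det(I-zX)=\det(I-z\widetilde X)\,\big(1-z\nu\bar w(s)+o(1)\big).$$
The first factor does not vanish. Taking $s=2$ shows that $\rho(X(2))<1$, so $F$ has no zero with $\sigma\ge2$. Finally, $\nu\bar w(s)\to2/(1+s)$ locally uniformly, and $\nu\bar w$ is small for large $|t|$ by (6). By Rouché's theorem, $F$ has exactly one zero in $\Omega$, at $1+o(1)$. This proves Proposition 3. ∎

We record a consequence. W.h.p.,
$$-\log F(2)=\sum_{j\ge1}\frac{\operatorname{tr}X(2)^j}{j}=o(m).\tag{14}$$
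By Lemma 8(a), closed walks with at most $R$ edges wind around a single cycle, so the terms $j\le R$ contribute at most $2Rm^{1/4}$. For $j>R$, (8) and $h<3/2$ give $\operatorname{tr}X(2)^j\le e^{-j/(2\sqrt R)}\operatorname{tr}X(3/2)^j\le me^{-j/(2\sqrt R)}$.

## 7 Proof of Proposition 4: path counts at high frequency

We now fix the graph and average over phases, as is done for random signs in [15]. To get an exponentially small failure probability we need walks with a linear number of edges, and Lemma 11 makes this possible.

Put $\sigma_0=(1+\delta)/2$, fix $\iota>0$, and apply Lemma 10. Let $b=\lceil1/(\kappa m)\rceil$, and round the lengths down to
$$\widehat L_e=\kappa b\lfloor(\ell_e-1)/b\rfloor.$$
Since $L_e-\widehat L_e\le\kappa b\to0$, inequality (10) holds for $\widehat L$ with $\sqrt{\theta_0}$ in place of $\theta_0$. The existence of $(a,\Gamma)$ satisfying (9) and this version of (10) depends only on $(K,\widehat L)$. Condition on such a pair $(K,\widehat L)$ that also satisfies Lemma 8(c), and fix $(a,\Gamma)$.

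For $\sigma\ge\sigma_0$, write $w_e=e^{-\sigma_0\widehat L_e}\zeta_e$. The $\zeta_e$ are conditionally independent and $|\zeta_e|\le1$. The remainder $(L_e-\widehat L_e)/\kappa$ is a geometric variable conditioned to be at most $b$. So for $m^2-1\le|t|\le\pi/\kappa+1$ and $\sigma\le3$,
$$|\mathbb E\zeta_e|\le\frac{2|\bar w(s)|}{1-e^{-\kappa b}}\le\frac Cm\le c_0\le a_e.$$

Let $\eta$ be small, let $\beta$ be allowed by Lemmas 8(c) and 11, and put $k=\lfloor\beta m/2\rfloor$. Set $\pi(\gamma)=\prod_ea_e^{(r_e-2)^+}$. Expanding the square and using (5), we get
$$\mathbb E\|\Gamma^{-1}X^k\Gamma\|_{\rm HS}^2\le2\theta_0^k\sum_{\gamma,\gamma'}\pi(\gamma)\pi(\gamma')\prod_{e\in E(H)}a_e^2.\tag{15}$$
The sum is over pairs of walks with $k$ edges and the same first edge, and $H$ is their union. By (4) and Lemma 8(c), $H$ has $p\le6\eta k+8$ branches.

First fix $H$ and its special vertices. Let $B_H$ be its non-backtracking matrix and let $\mathcal G=\sum_jA_H^j$. Let $\Pi_{ef}=1$ if $e$ and $f$ are the first and last edges of an oriented branch, and $0$ otherwise. Then $\|\Pi\|\le1$, $\|B_H\|\le2$ and $\|\mathcal G\|\le C_1$. A walk has $J\le2p$ unpaid traversals of branches, and it begins with one. Therefore
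$$\sum_\gamma\pi(\gamma)\le\sum_{J=1}^{2p}\mathbf 1^*(\Pi B_H\mathcal G)^{J-1}\,\Pi\,(I+B_H\mathcal G)\mathbf 1\le kC^p.$$

Next sum $\prod_{e\in E(H)}a_e^2$ over connected $H$ with special vertices and $p$ branches. Choose a first special vertex and explore the branches in a fixed order. At each newly reached special vertex, record which of its three half-edges belong to $H$. Each branch is a walk from a known vertex, so by (9) its choices have total weight at most $C_0/(1-\theta_0)$. The sum is thus at most $mC^p$.

These constants do not depend on $\eta$. So (15) is at most $Cm^4\theta_0^kC^{\eta k}\le e^{-cm}$ once $\eta$ is small. By subharmonicity, the supremum of $\|\Gamma^{-1}X^k\Gamma\|_{\rm HS}^2$ over $1/2+\delta\le\sigma\le2$, $t\in U$ has expectation at most $e^{o(m)-cm}$. Hence $\rho(X(s))<1$ on this set with probability at least $1-\iota-o(1)$. Since $\iota$ is arbitrary and $h<2$ w.h.p., Proposition 4 follows. ∎

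## 8 Proof of Proposition 5: perturbation of the Perron eigenvalue

Fix $\iota>0$. Call a realization *regular* if $|h-1|\le1/20$ and the conclusions of Lemmas 8, 10 and 11 hold with $\sigma_0=3/4$. This has probability at least $1-\iota-o(1)$. Constants may now depend on $\iota$.

Put $M=\Gamma^{-1}X(h)\Gamma$, so that $\rho(M)=1$. Each oriented edge has two successors and two predecessors, so $\Gamma$ cancels from the product of all nonzero entries of $M$. With (10), this gives
$$M_{ef}\le a_ee^{-L_e/5}\le1,\qquad\sum_{e\to f}\log(1/M_{ef})\le Cm.\tag{16}$$

In this section, inner products and norms of vectors use the uniform probability measure on oriented edges. Let $\xi$ and $\zeta$ be nonnegative left and right eigenvectors of $M$ for the eigenvalue $1$, of norm one.

### 8.1 Delocalization

Consider an arbitrary sequence of regular realizations with $m\to\infty$. A family of numbers indexed by edges, or by transitions $e\to f$, is *tight* if the fraction exceeding $A$ in modulus tends to zero as $n\to\infty$ and then $A\to\infty$. A vector $u\ge0$ is *flat* if $\log u$ is tight. By (16), $\log M_{ef}$ is tight.

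**Lemma 13.** *The vector $\xi$ is flat. So is every $u\ge0$ with $\|u\|=1$ and $\|(u-Mu)^+\|\to0$.*

*Proof.* We first show that $u\ge1/2$ on a positive fraction of the edges. By the proof of Lemma 11, there is $T$ with $\|A_H^T\|\le1/2$ for all $H$ with at most $\beta m$ edges. Let $S=\{u>A\}$. For a large constant $A$, the edges within $T$ steps of $S$ form such a subgraph $H$. Up to an error of vanishing norm, $u\le M^Tu$. So $\|u\mathbf 1_S\|\le1/2+o(1)$ and $\|u\mathbf 1_{S^c}\|^2\ge3/4-o(1)$. It follows that $u\ge1/2$ on a fraction at least $1/(3A^2)$ of the edges.

Next assume in addition that $u-Mu\to0$ in measure. If $u$ is not flat, its empirical law converges along a subsequence to a law with an atom at zero, of mass $z\in(0,1)$. Choose $\eta_n\to0$ so slowly that $S_0=\{u\le\eta_n\}$ has density $z+o(1)$.

We have $M_{ef}u(f)\le(Mu)(e)$, and $\log M_{ef}$ is tight. So $u(f)\to0$ in measure over transitions with $e\in S_0$. As $S_0$ exhausts the atom, only $o(m)$ transitions leave $S_0$. Equally many enter it.

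The transitions through a vertex connect its six incoming and outgoing oriented edges. So at all but $o(m)$ vertices, these edges lie all inside $S_0$ or all outside. We obtain a vertex set of density $z+o(1)$ with $o(m)$ boundary edges, which contradicts expansion.

Both steps also apply to $M^*$, so $\xi$ is flat. Finally, $\langle\xi,u-Mu\rangle=0$ gives $\langle\xi,|u-Mu|\rangle=2\langle\xi,(u-Mu)^+\rangle\to0$. Since $\xi$ is flat, the additional assumption always holds. ∎

**Lemma 14.** *For all regular realizations with $n$ large, $\langle\xi,\zeta\rangle\ge c$, $\langle\xi,L\zeta\rangle\ge c$, and $\|(I-M)v\|\ge c\|v\|$ for every $v\perp\xi$. Here $L=\operatorname{diag}(L_e)$.*

*Proof.* It suffices to rule out a sequence of counterexamples. The first two bounds follow from the flatness of $\xi$ and $\zeta$ and from Lemma 8(b).

Suppose that $v\perp\xi$ is real, $\|v\|=1$ and $\|(I-M)v\|\to0$. Then $v^\pm\le Mv^\pm$ up to errors of vanishing norm. We may assume $\|v^+\|\ge1/2$, so $v^+$ is flat. Hence $\|v^-\|\ge\langle\xi,v^-\rangle=\langle\xi,v^+\rangle$ is bounded below, and $v^-$ is flat too. This is impossible, because their supports are disjoint. ∎

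### 8.2 An eigenvalue near the Perron circle

Suppose $\Lambda\to\infty$ and put $D=\lfloor\kappa^{-2/m}\rfloor$. By (7), $\log D\sim\Lambda/6$. Dirichlet's theorem gives an integer $t$ with $1\le t\le D^{m/2}\le1/\kappa$ such that, for each of the $m/2$ edges,
$$tL_e\equiv\vartheta_e/D\pmod{2\pi},\qquad|\vartheta_e|\le2\pi.$$

Define $M(y,z)_{ef}=M_{ef}e^{-yL_e-z\vartheta_e}$. By (16), $\|M(y,z)-M\|\le C(|y|+|z|)$ for complex $|y|,|z|\le1/10$. By Lemma 14, the eigenvalue $1$ of $M$ is simple, and the resolvent is uniformly bounded on a fixed small circle that encloses no other eigenvalue.

The eigenvalue therefore continues to a bounded holomorphic function $\lambda(y,z)$ on a fixed polydisc. It is real for real arguments, and
$$\partial_y\lambda(0,0)=-\langle\xi,L\zeta\rangle/\langle\xi,\zeta\rangle\le-c.$$
The implicit function theorem gives a bounded holomorphic function $y(z)$ on a fixed disc, with $y(0)=0$ and $\lambda(y(z),z)=1$. Its Taylor coefficients are real. Hence $y(i/D)=O(D^{-1})$, while $\operatorname{Re}y(i/D)=O(D^{-2})$.

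By construction, $s=h+it+y(i/D)$ is a zero of $F$. Its imaginary part lies in $[1/2,2/\kappa]$, so $e^{\kappa s}\ne\lambda_1$. Thus $1-\Theta\le CD^{-2}=e^{-(1/3+o(1))\Lambda}$. Since $\iota$ is arbitrary, this proves the upper bound.

### 8.3 Such eigenvalues force simultaneous approximation

**Lemma 15.** *Let $0<g_n\to0$. There is a constant $C_2$ such that the following holds for all regular realizations with $n$ large. If $F(h-g+it)=0$ with $0\le g\le g_n$, then $\operatorname{dist}(tL_e/\pi,\mathbb Z)\le C_2\sqrt{g_n}$ for at least $(1-\delta)m/2$ edges.*

*Proof.* It suffices to show that $|e^{2itL_e}-1|/\sqrt{g_n}$ is tight along any sequence of such zeros. Take $v$ of norm one with $v_e=e^{(g-it)L_e}(Mv)_e$, and put $u=|v|$. By (16), $\|u-|Mv|\|\le Cg_n$. Since $|Mv|\le Mu$, Lemma 13 shows that $u$ is flat.

The vector $d=Mu-|Mv|$ is nonnegative and satisfies $\langle\xi,d\rangle=\langle\xi,u-|Mv|\rangle\le Cg_n$. So $d/g_n$ is tight.

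Write $v_e=u_e\tau_e$ with $|\tau_e|=1$. Let $f,f'$ be the successors of $e$, and put $z=M_{ef}u_f$ and $z'=M_{ef'}u_{f'}$. Then
$$d_e=z+z'-|z\tau_f+z'\tau_{f'}|\ge\frac{zz'}{2(z+z')}|\tau_f-\tau_{f'}|^2.$$
Write $\approx$ for equality up to $\sqrt{g_n}$ times a tight family. We have shown that $\tau_f\approx\tau_{f'}$ for oriented edges with the same initial vertex. The eigenvector equation then gives
$$\tau_e\approx e^{-itL_e}\tau_f\approx e^{-itL_e}\tau_{e^{-1}}.$$
Applying this also to $e^{-1}$ gives $e^{2itL_e}\approx1$. ∎

We now prove the lower bound. Take $g_n=2e^{-(1/3+\delta)\Lambda-\omega_n}$, $\eta=C_2\sqrt{g_n}$ and $J=\lceil(1-\delta)m/2\rceil$. By conjugation symmetry it suffices to consider $y=\kappa t/\pi\in[0,1]$. Call $y$ *resonant* if $\operatorname{dist}(y\ell_e,\mathbb Z)\le\eta$ for at least $J$ edges.

Let $Q=\lfloor1/\kappa\rfloor$. For $q\le Q$, let $I_q$ be the set of $y\in[0,1]$ within $1/(qQ)$ of a reduced fraction with denominator $q$. These sets cover $[0,1]$.

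Fix $y\in I_q$. As $\ell$ runs over $q$ consecutive integers, the points $y\ell$ modulo one lie within $1/q$ of $q$ equally spaced points. The largest probabilities of the geometric law on successive blocks of $q$ integers sum to $(1-\mu)/(1-\mu^q)\le C/q$. Hence, with $\eta_q=\max(\eta,1/q)$,
$$\mathbb P\big(\operatorname{dist}(y\ell_e,\mathbb Z)\le2\eta_q\big)\le C\eta_q.$$

On regular realizations $\ell_e\le2\kappa^{-1}\log m$. So it is enough to test a net of $I_q$ with mesh $\kappa\eta_q/(2\log m)$. For $q\le1/\eta$, this takes at most $Cq\log m$ points. The union of all remaining $I_q$ has a net of at most $C\log m/(\kappa\eta)$ points. The probability that the realization is regular and $\bigcup_{q\ge q_0}I_q$ contains a resonant point is therefore at most
$$C2^{m/2}\log m\ \Big(\sum_{q\ge q_0}q(C/q)^J+\frac{(C\eta)^J}{\kappa\eta}\Big).$$
The first term tends to zero for a large constant $q_0$. The second does too, by (7), because
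$$(J-1)\log(1/\eta)\ge(1-\delta-o(1))(1+3\delta)\frac{m\Lambda}{12}+cm\omega_n.$$

The sets $I_q$ with $q<q_0$ correspond to a bounded number of unit intervals of frequencies. There, Propositions 3 and 4 exclude all zeros with $\sigma\ge3/4$ except the simple zero $h$. By Lemma 15, we conclude that $1-\Theta\ge g_n/h$ with probability at least $1-\iota-o(1)$. This proves Proposition 5. ∎

## 9 Proof of Proposition 6: resonant subgraphs

When $\Lambda$ is a small constant, there are too few frequencies to align the phases of all edges. We align them on a subgraph that has few independent cycles but whose growth exponent still exceeds $1/2$.

### 9.1 A subgraph with few cycles

Write $X_H$ for the restriction of $X$ to a subgraph $H$.

**Lemma 16.** *There is an absolute constant $C$ with the following property. For every large fixed $r$, w.h.p. the cubic kernel has a subgraph $H$ of cycle rank at most $Cm/r$ with $\rho(X_H(1/2+1/r))\ge1$.*

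*Proof.* Put $\sigma=1/2+1/r$. Declare each vertex a root independently with probability $e^{-r}$. Let $d(x)$ be the least length of a walk from $x$ to a root. Choosing a shortest-path parent for each non-root makes $V_r=\{d\le r\}$ a rooted forest.

Call an edge a *link* if $L_e\in[4,5]$ and both its ends have $d\in(r-1,r]$. Links are not forest edges. We claim that w.h.p., with absolute constants,
$$\sum_{x\in V_r}e^{-d(x)}\le Cmre^{-r},\qquad\#\{\text{links}\}\ge cm.\tag{17}$$

By the law of large numbers for local statistics, it suffices to compute expectations on the cubic tree with exponential lengths. There the mean density of vertices at length $u>0$ from $x$ is $3e^u$. Summing over possible roots gives
$$\mathbb E[e^{-d(x)};\,d(x)\le r]\le e^{-r}(1+3r).$$
Next delete an edge at $x$. By the geometric law of the Yule process, the probability that no root on the side of $x$ lies within length $u$ is $(1-e^{-r})(1+e^{-r}(e^u-1))^{-2}$. So the nearest such root is at a length in $(r-1,r]$ with probability at least $1/4$, for large $r$. The two sides and the deleted length are independent, and (17) follows.

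Let $\psi(x)=d(x)e^{-\sigma d(x)}$ on $V_r$. In (3), the roots contribute zero. A forest edge of length $L$ from $x^-$ to $x$ contributes
$$\frac{L^2}{e^{2\sigma L}-1}\,e^{-2\sigma d(x^-)}\le e^{-d(x^-)}.$$
So the forest contributes at most $Cmre^{-r}$ to $\psi^*\mathcal Q\psi$.

For a link $e=xy$, we have $1/3\le\psi(x)/\psi(y)\le3$ and $w_e\le e^{-2}$. Hence
$$\psi^*\mathcal Q_e\psi\le-w_e\psi(x)\psi(y)\le-cr^2e^{-r}.$$
Adding $\lceil Cm/r\rceil$ links to the forest therefore gives a graph $H$ whose form $\mathcal Q$ is not positive definite at $\sigma$. This form tends to the identity as $s\to+\infty$, so it is singular at some real $s\ge\sigma$. By (2), $\rho(X_H(\sigma))\ge1$. ∎

Put $\delta=1/(4r)$ and $j=\lceil\log^4m\rceil$. By the lemma, some entry $(X_H(1/2+4\delta)^j)_{ef}$ is at least $m^{-2}$.

From any oriented edge $f$ there is a walk in $K$ to $f^{-1}$ with $O(\log m)$ edges. Indeed, if $2^i>m$, two distinct walks of $i$ steps from $f$ end in the same oriented edge. Remove their common final segment, and follow the first by the reverse of the second.

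Fix such walks from $f$ to $f^{-1}$ and from $e^{-1}$ to $e$, and add their edges to $H$ to obtain $H'$. Any two walks counted in the entry above now form a closed walk in $H'$, one traversed forwards and the other backwards. By (8) and Lemma 8(b), the resulting family $\mathcal C$ satisfies
$$\log^{7/2}m\le L(\gamma)\le C\log^5m\quad(\gamma\in\mathcal C),\qquad\sum_{\gamma\in\mathcal C}\frac{L(\gamma)}{|\gamma|}e^{-(1/2+4\delta)L(\gamma)}\ge e^{-C\log^2m}.\tag{18}$$

### 9.2 Averaging over frequencies

We use a weight with nonnegative Fourier coefficients, as in the resonance method [16], together with power sums in the manner of Turán.

The 2-core of $H'$ splits into $p\le Cm/r$ paths and cycles $P$ that closed walks traverse in full. Put $\ell_P=\sum_{e\in P}\ell_e$ and $L_P=\kappa\ell_P$. Let $\mathsf m$ be the probability measure on $[-\pi,\pi]$ with density proportional to the product of Poisson kernels
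$$\mathcal R(\vartheta)=\prod_P\sum_{a\in\mathbb Z}e^{-2\delta L_P|a|}e^{ia\ell_P\vartheta}.$$
All its Fourier coefficients are nonnegative. If $l=\sum_Pr_P\ell_P$ with integers $r_P\ge0$, then shifting each summation index by $r_P$ shows that
$$\int e^{-il\vartheta}\,d\mathsf m\ge e^{-2\delta\kappa l}.\tag{19}$$

The mean of $\mathcal R$ is at least one, so the density of $\mathsf m$ is at most $\mathcal R(0)=\prod_P\coth(\delta L_P)$. By Lemma 8(b) and Cauchy–Schwarz,
$$\log\mathcal R(0)\le p\log(1/\delta)+\sum_P\log(1+1/L_P)\le Cm/\sqrt r.$$
By (7), we may fix $r$, depending only on $\liminf\Lambda$, so that $\mathcal R(0)\le\kappa^{-1/2}$.

Put $q=e^{-2\kappa}$, $k_0=\lceil\log^3m\rceil$ and $k_1=\lceil\log^6m\rceil$. Define
$$\varphi(z)=\frac{(1-q)z}{1-qz},\qquad\Psi(z)=\sum_{k=k_0}^{k_1}\varphi(z)^k=\sum_lc_lz^l.$$
Since $\varphi$ is the generating function of a geometric law,
$$c_l=(1-q)\,\mathbb P\big(k_0\le1+\operatorname{Bin}(l-1,1-q)\le k_1\big).$$
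In particular $c_l\ge\kappa$ when $\kappa l$ lies in the range of (18).

Let $z_j=\lambda_je^{-\kappa(1/2+2\delta)}$, and note that $q|z_j|\le e^{-\kappa}$. Consider
$$\mathcal I=\int\sum_j\Psi(z_je^{-i\vartheta})\,d\mathsf m=\sum_lc_l\,e^{-(1/2+2\delta)\kappa l}\operatorname{tr}B^l\int e^{-il\vartheta}\,d\mathsf m.$$
All terms on the right are nonnegative. By (1), (18) and (19),
$$\mathcal I\ge e^{-C\log^2m}.\tag{20}$$

We now bound $\mathcal I$ from above, assuming that $|\lambda_2|\le e^{\kappa(1/2+\delta)}$. For the Perron eigenvalue, $|\varphi(z_1e^{-i\vartheta})|\le C\kappa/(\kappa+|\vartheta|)$. Its contribution is therefore at most $C^{k_1}\kappa\,\mathcal R(0)\le e^{-cm}$.

For $j\ge2$, we have $|\varphi(z_je^{-i\vartheta})|\le\varphi(e^{-\kappa\delta})\le1-\delta/3$. For every $j$, writing $y_j=qz_je^{-i\vartheta}$, we also have
$$|\varphi(z_je^{-i\vartheta})|^2\le C\kappa\frac{1-|y_j|^2}{|1-y_j|^2}=C\kappa\Big(1+2\operatorname{Re}\sum_{l\ge1}y_j^l\Big).$$
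Sum over the $2\sum_e\ell_e$ eigenvalues and use $\kappa e^{-\kappa l/2}\le1/l$. By (14),
$$\sum_j|\varphi(z_je^{-i\vartheta})|^2\le C\sum_eL_e-C\log F(2)\le Cm.$$
So the eigenvalues with $j\ge2$ contribute at most $Cmk_1(1-\delta/3)^{k_0-2}\le e^{-c\log^3m}$. This contradicts (20).

Hence w.h.p. $\Theta>(1/2+\delta)/h$. Since $h\to1$, Proposition 6 follows. ∎

## 10 Proof of Proposition 7: an Alon–Boppana bound

We adapt McKenzie's log-determinant argument [14] to the weighted kernel. Fix $1/3<\sigma_0<\sigma_1<1/2$. We show that w.h.p. $|\lambda_2|>e^{\kappa\sigma_0}$.

Suppose that $|\lambda_2|\le e^{\kappa\sigma_0}$ along a sequence of realizations satisfying (14) and $h\to1$. Then $m^{-1}\log|F(s)/(s-h)|$ is harmonic on the rectangle $\sigma_0<\sigma<4$, $|t|<1$. Hadamard's inequality gives $|F|\le\prod_vd_v^{d_v}\le e^{Cm}$ there, so these functions are uniformly bounded above by the maximum principle. By (14) they tend to zero for $\sigma>2$. By Harnack's compactness theorem and unique continuation, they tend to zero on the whole rectangle. It therefore suffices to prove the following lemma.

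**Lemma 17.** *W.h.p., $|F(\sigma_1)|\le e^{-cm}$.*

*Proof.* Let $\eta,\tau\in(0,1)$. On the cubic tree with exponential lengths, put $w_e=e^{-\sigma L_e}\mathbf 1(L_e>\tau)$ and define $\mathcal Q$ as in (2). This operator is bounded, and it is nonnegative by (3). For a vertex $o$, set
$$\Phi(\sigma)=\mathbb E\,[\log(\mathcal Q+\eta)]_{oo}+\tfrac32\,\mathbb E\log(1-w^2).$$

Let $1-x$ be the diagonal entry of $(\mathcal Q+\eta)^{-1}$ at the root of the binary tree, with $\mathcal Q$ defined on that tree. The Schur complement formula gives
$$\frac1{1-x}=1+\eta+\sum_{i=1,2}\frac{w_i^2x_i}{1-w_i^2x_i},$$
where $x_1,x_2$ are copies of $x$ and the variables $x_1,x_2,w_1,w_2$ are independent. Approximation by finite trees shows that $\eta/2\le x<1$.

Put $S=\eta+w_1^2x_1+w_2^2x_2$. The recursion gives $S-S^2\le x\le S$, and $\mathbb ES\le4\mathbb Ex$. For $\sigma\ge1/3$ we have $2\mathbb Ew^4\le6/7$, so
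$$\mathbb ES^2\le16(\mathbb Ex)^2+\tfrac67\mathbb ES^2.$$
Hence $\mathbb Ex\ge2\mathbb Ew^2\,\mathbb Ex-112(\mathbb Ex)^2$, that is,
$$\mathbb Ex\ge\frac{2\mathbb Ew^2-1}{112},\qquad\text{where }2\mathbb Ew^2=\frac{2e^{-(1+2\sigma)\tau}}{1+2\sigma}.\tag{21}$$

Let $x,x'$ be these variables on the two sides of an edge $e$. A direct computation gives
$$(1-w_e^2)\det\big(I+\operatorname{diag}(1-x,1-x')\,\mathcal Q_e\big)=1-w_e^2xx'.$$
Now differentiate $\Phi$, using that $\mathbb E[\,\cdot\,]_{oo}$ is a trace on invariant random operators. There are $3/2$ edges per vertex, and each contributes $\operatorname{tr}((\mathcal Q+\eta)^{-1}\partial_\sigma\mathcal Q_e)+\partial_\sigma\log(1-w_e^2)$. This is the derivative of $\log(1-w_e^2xx')$ with $x,x'$ held fixed. Thus
$$\Phi'(\sigma)=3\,\mathbb E\frac{Lw^2xx'}{1-w^2xx'}\ge3\,\mathbb E[Lw^2]\,(\mathbb Ex)^2\ge0.$$
Since $\Phi(+\infty)=\log(1+\eta)$, (21) gives $\Phi(\sigma_1)\le\eta-c_1$ for all small $\tau$, with $c_1>0$ depending only on $\sigma_1$. Fix $\eta<c_1/2$.

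Return to $K$. Delete the edges with $L_e\le\tau$ and those meeting a vertex of degree above three. W.h.p. at most $(\tau+o(1))m$ edges are deleted. Let $\mathcal Q^\tau$ be the form of the remaining graph.

We use Rotfel'd's inequality $\det(I+|A+A'|)\le\det(I+|A|)\det(I+|A'|)$; see [2, Section IV.2]. Each edge satisfies $(1-w_e^2)\det(I+|\mathcal Q_e|/\eta)\le(2+1/\eta)^2$. So (2) gives
$$\log|F(\sigma_1)|\le\operatorname{tr}\log(|\mathcal Q^\tau|+\eta)+\sum_{e\text{ kept}}\log(1-w_e^2)+2(\tau+o(1))m\log(2+1/\eta).$$

The matrices $\mathcal Q^\tau$ are uniformly bounded and converge locally, in probability, to the tree operator. By polynomial approximation, the sum of the first two terms is $(\Phi(\sigma_1)+o(1))m/3$ w.h.p. Taking $\tau$ small proves the lemma. ∎

Since $\sigma_0<1/2$ may be taken arbitrarily close to $1/2$ and $h\to1$, Proposition 7 follows. This completes the proof of Theorems 1 and 2.

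## References

[1] O. Angel, Y. Peres and D. B. Wilson. Card shuffling and Diophantine approximation. *Ann. Appl. Probab.* 18, 2008.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Ann. Sci. Éc. Norm. Supér.* 53, 2020.

[4] C. Bordenave, M. Lelarge and L. Massoulié. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. *Ann. Probab.* 46, 2018. arXiv:1501.06087.

[5] I. Calderón, M. Magee and F. Naud. Spectral gap for random Schottky surfaces. arXiv:2407.21506.

[6] J. Ding, J. H. Kim, E. Lubetzky and Y. Peres. Anatomy of a young giant component in the random graph. *Random Structures Algorithms* 39, 2011. arXiv:0906.1839.

[7] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

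[8] T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. *FOCS*, 2006.

[9] M. D. Horton, H. M. Stark and A. A. Terras. What are zeta functions of graphs and what are they good for? *Contemp. Math.* 415, 2006.

[10] D. Jakobson and F. Naud. On the critical line of convex co-compact hyperbolic surfaces. *Geom. Funct. Anal.* 22, 2012.

[11] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

[12] O. Khorunzhiy. Asymptotic absence of poles of Ihara zeta function of large Erdős–Rényi random graphs. arXiv:2101.03338.

[13] M. L. Lapidus and M. van Frankenhuijsen. *Fractal Geometry, Complex Dimensions and Zeta Functions*. Springer, 2006.

[14] T. McKenzie. An Alon–Boppana bound for the non-backtracking operator. arXiv:2609.17529.

[15] S. Mohanty, R. O'Donnell and P. Paredes. Explicit near-Ramanujan graphs of every degree. *STOC*, 2020.

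[16] K. Soundararajan. Extreme values of zeta and L-functions. *Math. Ann.* 342, 2008.

[17] L. Stephan and L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.* 5, 2022.

[18] Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*, 2009. arXiv:1002.3307.
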